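# What Is a Broadcast Worth? The Minimax Complexity of Sampled-to-Sampled and Sampled-to-All Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-decentralized learning, $n$ devices talk to their neighbors in every round, and $K$ random devices reach a server once every $H$ rounds. The server replies either to those devices (sampled-to-sampled, S2S) or to everyone (sampled-to-all, S2A). These primitives have been compared through upper bounds for SGD. We compare the best algorithms that they admit.

For every device graph, every $K\ge2$ and every $H$, we determine the high-accuracy minimax round complexity of zero-respecting methods up to logarithmic factors. The result covers convex and non-convex objectives under S2A, under S2S, and under S2S with server memory.

This gives the value of a broadcast. Against a server with memory, broadcasting saves a factor of at most $\tilde O(n^{1/5})$, and the exponent $1/5$ is attained on a tree. It saves only logarithmic factors if all components have diameter at most $H$. Against a server without memory, the worst-case exponent is $1/2$.

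## 1 Introduction

Federated learning is limited by the cost of device-to-server (D2S) communication. Device-to-device (D2D) links are cheaper, but they carry information slowly along sparse graphs and never between components. Semi-decentralized learning uses both kinds of link.

A system designer must decide who receives the server's reply. Under S2S, only the $K$ devices that have just uploaded receive it. Under S2A, all $n$ devices do. Rodio, Neglia, Chen and Larsson (2025) asked which choice is better. They bounded the convergence of SGD under each, and found that the answer depends mainly on data heterogeneity. A broadcast aligns the local models, but it also overwrites the unsampled ones.

Overwriting is a feature of that algorithm, since a device is free to use a broadcast in other ways. The question about the primitives themselves remains: *how many rounds can a broadcast save when each primitive is used as well as possible?*

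**Our contributions.**

- We characterize the minimax round complexity of S2A, of S2S, and of S2S with server memory (S2S⁺), on every graph. The network enters through one explicit parameter $\tau$, computed from the sizes of graph balls (Theorem 1). No bound on heterogeneity is needed.
- We find the largest possible gaps between the primitives (Theorem 2). Broadcasting improves $\tau$ by $\Theta(n^{1/5})$ over S2S⁺ in the worst case, and by $\Theta(n^{1/2})$ over S2S.
- We evaluate $\tau$ on complete, grid and ring components. On two rings with constant $K$ and $H$, it has order $n^{1/2}$ for S2S, $n^{1/3}$ for S2S⁺ and $n^{1/4}$ for S2A.

## 2 Related Work

Semi-decentralized methods were analyzed by Chen et al. (2021), Lin et al. (2021), Wang and Chi (2023) and Chen, Wang and Brinton (2024). The closest work is Rodio et al. (2025), whose sampling model we use. All of these give upper bounds for particular algorithms.

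Lower bounds for networks without server sampling split a chain-like function between distant nodes (Arjevani and Shamir 2015; Scaman et al. 2017). We use the same device. Tyurin and Richtárik (2024) and Tyurin (2026) treat arbitrary graphs with prescribed link delays or bandwidths. In distributed computing, ball sizes govern information dissemination in networks with both local and global links (Chang et al. 2024).

Without D2D edges, S2A reduces to minibatch finite-sum optimization, where the factor $1+\sqrt n/K$ is known (Allen-Zhu 2017; Fang et al. 2018; Li et al. 2021). This reduction fails for S2S⁺, where a typical upload is $n/K$ server rounds stale. Recent bounds for delayed variance reduction grow linearly with the delay (Jiang, Yu and Li 2026). Our results show that this staleness costs only logarithmic factors.

The proofs must overcome three difficulties.

1. Under S2S, the server cannot hold the iterate. We pass it between server rounds by a rumor-spreading argument in the spirit of Pittel (1987).
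2. Quick replies are scarce and accurate replies are slow, so we use all time scales together. We accelerate a nested estimator (Zhou, Xu and Gu 2018) with one anchor per scale. The ingredients are negative momentum (Allen-Zhu 2017), random refreshes (Kovalev, Horváth and Richtárik 2020), anchored proximal centers (Alacaoglu and Malitsky 2022) and randomized debiasing (Rhee and Glynn 2015).
3. The lower bound must control every route through the graph and the server. We combine ball growing (Awerbuch 1985) with a count of time-respecting walks.

## 3 Problem Setting

**Network model.** The devices $\mathcal V=\{1,\dots,n\}$ form a fixed undirected graph with any number of components. Let $2\le K\le n$ and $H\ge1$. All nodes know the graph and the problem constants, and they share a random seed. Messages may have any length.

**Learning task.** Starting from $x=0$, the devices minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_\xi F_i(x,\xi),$$
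in arbitrary dimension. Stochastic gradients are unbiased.

**Notation.** $B(i,r)$ is the set of devices within graph distance $r$ of $i$. We write $\rho(r,s)$ for the fraction of devices with $|B(i,r)|\le s$, and $h(r,s)$ for the fraction with $|B(i,r)|\ge s$. The symbol $\log$ has base 2, $1/0=\infty$, and $C_0,C_1,\dots$ are sufficiently large absolute constants.

## 4 Three Communication Primitives

Round $t$ has up to three steps.

1. *Local computation.* Each device draws one fresh sample and evaluates its gradient at two chosen points.
2. *D2D exchange.* Each device sends messages to its neighbors.
3. *D2S exchange.* If $H$ divides $t$, a uniformly random set of $K$ devices, independent of the past, uploads messages. The server then replies. We call this step a *meeting*.

**Sampled-to-Sampled (S2S).** Only the sampled devices receive the reply. The server retains nothing between meetings.

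**Sampled-to-Sampled with memory (S2S⁺).** Only the sampled devices receive the reply, which may depend on all earlier uploads.

**Sampled-to-All (S2A).** Every device receives the reply. Memory is free here, because the server can broadcast its state and have it uploaded at the next meeting.

For S2S and S2A, a server that only averages is enough: if each device writes in its own block of coordinates, the average reveals all uploads. These two primitives are therefore the operators of Rodio et al. applied to arbitrary messages.

We consider *zero-respecting* algorithms. A node may query or output only vectors supported on coordinates that are nonzero in some gradient it has computed, or that could have been relayed to it. This includes all methods that form linear combinations of gradients.

### 4.1 High-level Comparison

Suppose the server has $m$ meetings in which to get an answer to a query, and so makes $\kappa=Km$ contacts. Suppose that D2D links merge the devices into groups of size $s\le n/\kappa$ in that time.

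Under S2A, everyone hears the query, and about $\kappa$ groups answer. Under S2S⁺, a group must be contacted twice, once to hear the query and once to answer. By the birthday calculation, about $\kappa^2s/n$ groups do so.

Under S2S, a meeting must also learn what happened at earlier meetings. Each meeting shares a group with about $mK^2s/n$ others, so information spreads among meetings once this number exceeds one.

The next section extends these counts to graphs whose balls have unequal sizes.

## 5 Unified Complexity Analysis

Let $\nu(x,y)^2=\frac1n\sum_i\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(y,\xi)\|^2$.

**Assumption 1 (Mean-square smoothness).** $\nu(x,y)\le L\|x-y\|$ for all $x,y$.

**Assumption 2 (Convexity).** Every $F_i(\cdot,\xi)$ is convex and $L$-smooth.

**Assumption 3 (Bounded variance).** $\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i,x$.

The *convex class* satisfies Assumptions 1–3 and has a minimizer with $\|x^\star\|\le R_0$. An $\epsilon$-solution has $f(x)-f^\star\le\epsilon$, and we set $N_\epsilon=\sqrt{LR_0^2/\epsilon}$.

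The *non-convex class* satisfies Assumptions 1 and 3 and $f(0)-\inf f\le f_0$. An $\epsilon$-solution has $\|\nabla f(x)\|^2\le\epsilon$, and we set $N_\epsilon=Lf_0/\epsilon$.

For a primitive $P$, let $T_P(\epsilon)$ be the least $T$ for which some algorithm makes device 1 output an $\epsilon$-solution after $T$ rounds, with probability at least $2/3$ on every instance in the class.

**Definition 1 (Effective latency).** For an integer $r\ge1$, put $m=\lfloor r/H\rfloor$. Call an integer $s\ge1$ *supercritical* if $mK^2s\,h(r,s)\ge n$. Let $\varphi(r)$ be the maximum of $\min\{1,Kh(r,s)\}$ over supercritical $s$, or zero if there is none. Set
$$\kappa=\begin{cases}\varphi(r)Km&\text{for S2S},\\ Km&\text{otherwise},\end{cases}\qquad
\theta(r,s)=\begin{cases}1/\kappa&\text{for S2A},\\ n/(\kappa^2s)&\text{otherwise}.\end{cases}$$
A pair $(r,s)$, with $s$ real, is *admissible* if $1\le s\le n/\max\{2,\kappa\}$. Its *value* is
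$$r\sqrt{\min\{\rho(r,s),\theta(r,s)\}}.$$
The effective latency $\tau_P$ is the maximum of $1$ and the values of all admissible pairs.

Informally, $\varphi$ is the fraction of meetings that stay informed, and $1/\theta$ is the number of groups that answer in time. Every admissible pair has $\theta\ge1/\kappa\ge1/n$.

### 5.1 Main Results

The proofs are in Appendices A–D.

**Theorem 1 (Minimax complexity).** Suppose $N_\epsilon\ge C_0\sqrt n\log n$. For every graph, every $K$ and $H$, and each of the three primitives $P$:

**Convex:**
$$T_P(\epsilon)=\tilde\Theta\left(\tau_P\sqrt{\frac{LR_0^2}{\epsilon}}+\frac{\sigma^2R_0^2}{n\epsilon^2}\right).$$

**Non-Convex:**
$$T_P(\epsilon)=\tilde\Theta\left(\tau_P\frac{Lf_0}{\epsilon}+\frac{\sigma Lf_0}{n\epsilon^{3/2}}+\frac{\sigma^2}{n\epsilon}\right).$$

The lower bounds lose a factor $O(\log^2n)$. The upper bounds lose a fixed power of the logarithm of $n$ times the displayed expression.

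The noise terms do not depend on the primitive, so it remains to compare latencies.

**Theorem 2 (Value of a broadcast).** On every network, $\tau_{\rm S2A}\le\tau_{\rm S2S^+}\le\tau_{\rm S2S}$. Moreover:

1. On every network, $\tau_{\rm S2S^+}=O(n^{1/5})\,\tau_{\rm S2A}$. For every large $n$ there is a tree on which, with $H=1$ and $K=\lceil n^{1/5}\rceil$, we have $\tau_{\rm S2A}=O(1)$ and $\tau_{\rm S2S^+}=\Omega(n^{1/5})$.
2. If all components have diameter at most $H$, then $\tau_{\rm S2S^+}\le3\tau_{\rm S2A}$.
3. On every network, $\tau_{\rm S2S}=O\big(\tau_{\rm S2S^+}+\frac{\sqrt n}{K}\tau_{\rm S2A}\big)$. If no component has more than $n/2$ devices, then $\tau_{\rm S2S}=O(1+\sqrt n/K)\,\tau_{\rm S2A}$, and this bound is tight for all $n,K,H$.

### 5.2 Discussion

Table 1 evaluates the latency for the topologies considered by Rodio et al., with grids wrapped into tori.

| Components (equal size) | S2S | S2S⁺ | S2A |
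|---|---|---|---|
| $C$ complete graphs | $C/K^2$ | $\sqrt C/K$ | $\sqrt C/K$ |
| Two square tori | $(n/(H^2K^2))^{1/3}$ | $(n/(H^2K^2))^{1/4}$ | $(n/(H^2K^4))^{1/6}$ |
| Two rings | $(n/(HK^2))^{1/2}$ | $(n/(HK^2))^{1/3}$ | $(n/(HK^3))^{1/4}$ |

*Table 1: An entry $x$ means $\tau_P=\Theta(H(1+x))$.*

**Effect of sample size ($K$).** On two rings with $H=1$, S2A has constant latency once $K\ge n^{1/3}$. The other primitives need $K$ of order $\sqrt n$.

**Effect of server period ($H$).** D2D links partly compensate for rare meetings. On rings, the three latencies grow as $H^{1/2}$, $H^{2/3}$ and $H^{3/4}$ until they reach order $H$.

**Effect of connectivity.** The convex SGD bounds of Rodio et al. contain the term $LR_0^2/(p\epsilon)$, with spectral gap $p=\Theta(n^{-2})$ on rings. For constant $K$ and $H$, the optimal network term is $n^{1/2}\sqrt{LR_0^2/\epsilon}$ under S2S and $n^{1/4}\sqrt{LR_0^2/\epsilon}$ under S2A.

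**Scope.** The graph is fixed and known, heterogeneity is unrestricted, and the lower bounds are for zero-respecting methods. The non-convex lower bound uses mean-square smoothness, which is weaker than smoothness of every loss.

We count rounds, and our S2S protocol uses long messages. If no component holds a majority of the devices, our S2S⁺ protocol sends $O(1)$ vectors per link per round, and our S2A protocol sends logarithmically many.

### 5.3 Theoretical Connectivity Regimes

**R1. Components of small diameter.** Server memory replaces the broadcast.

**R2. Long, thin components and small $K$.** Broadcasting gives a polynomial speedup that server memory cannot recover.

**R3. $K\ge\sqrt n$ and no majority component.** All three latencies have the same order.

## 6 Conclusion

When each primitive is used optimally, the benefit of a broadcast is determined by the network. A broadcast both stores the server's state and delivers fresh queries. Server memory can do the first job, and the second is worth a factor of at most $\tilde O(n^{1/5})$. Time-varying graphs, and short messages for S2S on general graphs, are not covered here.

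# APPENDIX

Appendix A turns each primitive into the same family of gradient oracles. Appendices B and C prove the upper and lower bounds of Theorem 1. Appendix D proves Theorem 2 and derives Table 1. In Appendices A–C we fix $P$ and write $\tau=\tau_P$.

## A Unified Framework for the Upper Bounds

### A.1 Cells and Draws

**Lemma 1 (Cells).** For any $r$ and $s$, the set $X=\{i:|B(i,r)|\ge s\}$ can be covered by disjoint connected *cells*, each with at least $s$ devices and radius at most $2r$.

*Proof.* Choose a maximal family of disjoint balls $B(i,r)$ with centers in $X$. Every device of $X$ is within distance $2r$ of a center. Assign each device within distance $2r$ of a center to its nearest center, breaking ties by index. Each cell contains its center's ball and a shortest path from each member to the center. ∎

A meeting can turn its sample into $K$ independent uniform *draws* from $\mathcal V$, all lying in the sample. Order the sample randomly. After $j$ distinct devices have been drawn, repeat a uniformly chosen one with probability $j/n$, and otherwise take the next device in the order.

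Call the first $\lfloor K/2\rfloor$ draws *gateway draws* and the others *data draws*. A meeting is *$Y$-active* if a gateway draw lies in $Y\subseteq\mathcal V$.

Put $\psi(Y)=\min\{1,K|Y|/n\}$. Since $1-(1-x)^k\ge\frac12\min\{1,kx\}$ and $\lfloor K/2\rfloor\ge K/3$,
$$\Pr(\text{some gateway draw lies in }Y)\ge\psi(Y)/6.\tag{1}$$
The same bound holds, independently, for the data draws.

### A.2 Relaying Without Server Memory

Suppose $\varphi(r)>0$, and let $s$ attain the maximum defining it. Let $Y_r$ be the union of the cells of Lemma 1 for $(r,s)$. Then $|Y_r|\ge\max\{s,nh(r,s)\}$, so
$$\psi(Y_r)\ge\varphi(r),\qquad mK^2s|Y_r|\ge n^2,\qquad m\,\psi(Y_r)^2\ge1.\tag{2}$$

**Lemma 2 (Relaying).** Let $\Lambda\ge\log n$ be an integer and let $\varphi(r),\varphi(r')>0$. Under S2S, let all nodes forward everything they know. Fix two meetings at least $C_1(r+r')\Lambda^3$ rounds apart. Except with probability $O(\Lambda e^{-\Lambda})$, the following holds: if the first is $Y_r$-active and the second is $Y_{r'}$-active, then all uploads of the first are known at the second.

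*Proof.* Split each cell of $Y_r$ into groups of exactly $s$ devices, discarding the remainder. This gives $g$ groups with $gs\ge|Y_r|/2$. Once a device is informed, all groups in its cell are informed within $4r$ rounds.

Put $\lambda=Kgs/n$. A draw lands in a given group with probability $\lambda/(Kg)$, and (2) gives $m\lambda^2\ge g/2$. We first inform $g^*=g/(8\max\{1,\lambda\})$ groups.

*Start.* If $\lambda\le16\Lambda$, an active first meeting informs at least one group. Otherwise, each of its draws hits a new group with probability at least $\lambda/(2K)$ until $g/2$ groups are hit. By Chernoff's bound, it hits at least $\min\{\lambda/4,g/2\}$ groups except with probability $e^{-\Lambda}$. In both cases, either the target is reached or at least $\lambda/(16\Lambda)$ groups are informed.

*Doubling.* Suppose $k$ groups are informed, with $\lambda/(16\Lambda)\le k<g^*$. Consider the next $C_2\Lambda^2m$ meetings. By (1), each has a gateway draw in these groups with probability at least $\lambda k/(6g)$. The expected number of such meetings is at least
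$$\frac{C_2\Lambda^2k}{12\lambda}\ge\frac{C_2\Lambda}{192}.$$
Except with probability $e^{-\Lambda}$, they therefore supply at least $C_2\Lambda^2kK/(48\lambda)$ data draws. Until $k$ new groups are hit, each of these draws hits a new group with probability at least $\lambda/(2K)$. A second Chernoff bound shows that $k$ new groups are hit except with probability $e^{-\Lambda}$.

At most $\Lambda$ doublings are needed. After $O(r\Lambda^3)$ rounds, the informed set $Z$ thus satisfies
$$\psi(Z)\ge\min\{1,\lambda\}/8\ge\psi(Y_r)/16.$$

*Joining.* D2D links and S2S meetings are symmetric, so the same argument runs backward in time from the second meeting. It gives a set $Z'$ with $\psi(Z')\ge\psi(Y_{r'})/16$, whose members can reach that meeting during the final $O(r'\Lambda^3)$ rounds.

Let $m'=\lfloor r'/H\rfloor$. Between the two periods there remain $\Omega(C_1(m+m')\Lambda)$ independent meetings. By (1) and (2), each touches both $Z$ and $Z'$ with probability $\Omega(1/\sqrt{mm'})$. At least one does so except with probability $e^{-\Lambda}$. ∎

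### A.3 Averaging at a Given Time Scale

Fix an integer $r_0\ge2\tau$. In a *call at scale* $r\ge r_0$, a coordinator issues a query. The query and $r$ fresh local samples define a vector $v_i$ for each device. The coordinator wants the average of these vectors.

**Lemma 3 (Averaging).** For each integer $r\ge r_0$ there are random weights $W_1,\dots,W_n$ with the following properties.

(i) For all fixed vectors $v_i$,
$$\mathbb E\Big\|\frac1n\sum_i(W_i-1)v_i\Big\|^2\le\frac{4\tau^2}{r^2}\cdot\frac1n\sum_i\|v_i\|^2.$$
If $r>\tau\sqrt n$, then all $W_i=1$.

(ii) Let $\Lambda=\lceil C_3\log(nT)\rceil$. A sequence of calls with predetermined scales and adaptive queries can be run in $O(r\Lambda^3)$ rounds per call. Suppose its total duration is at most $T$. With probability at least $0.9$, it agrees with an *ideal execution* in which every call returns $\frac1n\sum_iW_iv_i$, with fresh weights independent of the past and of the samples. On this event, queries at scales above $\tau\sqrt n$ reach every device.

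*Proof.* **Cells.** Put $\omega=\tau^2/r^2\le1/4$, and let $s_0$ be the least integer with $\rho(r,s_0)>\omega$. Take the cells of Lemma 1 for $(r,s_0)$. They leave at most $\omega n$ devices uncovered. By the definition of $\tau$, either $(r,s_0)$ is not admissible or $\theta(r,s_0)\le\omega$.

If $\kappa<2$, every admissible pair has $\theta>1/2$, so $s_0>n/2$. This forces $m=0$, since otherwise $h(r,s_0)\ge3/4$ would give $\varphi(r)=1$ and $\kappa=Km\ge2$. There are thus two cases.

- If $r<H$, there is one cell, and it contains a ball $B(v,r)$ with more than $n/2$ devices. Call this cell *large*.
- If $r\ge H$, then $\kappa\ge2$. Call a cell *large* if it has more than $n/\kappa$ devices, and *small* otherwise.

If a small cell exists, then $(r,s_0)$ is admissible, and hence
$$1/n\le1/\kappa\le\theta(r,s_0)\le\omega.\tag{3}$$

**Weights.** Uncovered devices get weight 0, and devices in large cells get weight 1.

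For small cells, take two independent sequences $(I_a)$ and $(I'_b)$ of $q=\lceil\Lambda\kappa\rceil$ uniform draws. Let $N_c$ and $N'_c$ count their visits to cell $c$, and put $\pi_c=|c|/n$. Devices in $c$ get weight $N'_c/(q\pi_c)$ under S2A, and $N_cN'_c/(q\pi_c)^2$ otherwise. These weights have mean one.

Let $Q=\frac1n\sum_i\|v_i\|^2$ and $v_c=\frac1n\sum_{i\in c}v_i$. By Cauchy–Schwarz, the squared bias is at most $\omega Q$, and $\sum_c\|v_c\|^2/\pi_c\le Q$.

Under S2A, the small cells contribute an average of $q$ independent terms, with variance at most $Q/q$.

Otherwise they contribute $q^{-2}\sum_{a,b}u(I_a,I'_b)$. Here $u(i,j)=v_c/\pi_c^2$ if $i$ and $j$ lie in the same small cell $c$, and $u(i,j)=0$ otherwise. Terms that share no index are independent. Bounding the remaining covariances by second moments, the variance is at most
$$\frac2q\sum_c\frac{\|v_c\|^2}{\pi_c}+\frac1{q^2}\sum_c\frac{\|v_c\|^2}{\pi_c^2}\le\Big(\frac2\kappa+\frac{n}{\kappa^2s_0}\Big)Q.$$

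By (3), the variance is at most $3\omega Q$ in both cases. If $\omega<1/n$, no device is uncovered and no cell is small. This proves (i).

**Coordinator.** Each call with $r\ge H$ begins and ends with $C_1r\Lambda^3$ rounds reserved for forwarding. We choose a coordinator and a set $Y$ so that each $Y$-active meeting in between knows the query, and its uploads reach the coordinator.

- *Case $r_0<H$.* The coordinator is a device $v$ with $|B(v,r_0)|>n/2$. For $r<H$, the unique cell meets this ball, so the call takes $O(r)$ rounds over D2D links. For $r\ge H$, take $Y=B(v,r_0)$.
- *Case $r_0\ge H$, under S2S⁺ or S2A.* The coordinator is the server, and $Y=\mathcal V$.
- *Case $r_0\ge H$, under S2S.* Take $Y=Y_r$, which exists because $\kappa>0$. All nodes forward everything, and the coordinator is virtual. Its state is a function of the seed and of the draws and uploads at active meetings of earlier calls. Each meeting evaluates this function on the data it has received. By Lemma 2 and induction over calls, all active meetings obtain the correct state, except with probability $O(T^2\Lambda e^{-\Lambda})$.

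In every case with $r\ge H$, we have $\psi(Y)Km\ge\kappa$ and $m\psi(Y)\ge1$.

**Protocol.** A call with $r\ge H$ has three phases.

1. During $C_4\Lambda m$ meetings, every active meeting sends the query to its recipients.
2. In $O(r)$ rounds, each cell that received the query spreads it, draws its samples, computes $v_c$ along a spanning tree, and gives $v_c$ to all its members.
3. During $C_4\Lambda m$ meetings, sampled devices upload their cell sums, if they have them.

By (1) and Chernoff's bound, phases 1 and 3 each contain at least $4\Lambda m\psi(Y)$ active meetings, except with probability $e^{-\Lambda}$ each. These meetings supply at least $q$ data draws.

Use the first $q$ of them as $(I_a)$ and $(I'_b)$, respectively. They are independent and uniform because activity depends only on gateway draws. In the ideal execution, any missing draws are replaced by fresh ones.

Each sequence misses a given large cell with probability at most $e^{-q/\kappa}\le e^{-\Lambda}$. Outside these events, the coordinator receives every $v_c$ with nonzero weight. The total failure probability is $O((n+\Lambda)T^2e^{-\Lambda})\le0.1$. ∎

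### A.4 Unbiased Oracles

We work in the ideal execution until Section B.4.

**Lemma 4 (Oracles).** Suppose $\sqrt n\le2^J\le nr_0$.

(i) For $0\le l\le J$, there is an unbiased estimator $\mathsf D_l(x,y)$ of $\nabla f(x)-\nabla f(y)$. Its variance is at most $112\cdot4^{-l}\nu(x,y)^2$, and its expected duration is $O(2^lr_0\Lambda^3)$.

(ii) There is an unbiased estimator $\mathsf G(x)$ of $\nabla f(x)$. Its variance is at most $\sigma_J^2:=\sigma^2/(nr_02^J)$, and its duration is $O(2^Jr_0\Lambda^3)$.

*Proof.* Put $r_l=2^lr_0$. Since $r_J>\tau\sqrt n$, a call at scale $r_J$ averages exactly. Let $v_i$ be the mean of $r_J$ stochastic gradients at $x$. This gives (ii).

For (i), make a call at scale $r_l$ in which $v_i$ is the mean of $\nabla F_i(x,\xi)-\nabla F_i(y,\xi)$ over $r_l$ samples. Its output $E_l$ has mean squared error at most
$$\Big(\frac{8\tau^2}{r_l^2}+\frac2{nr_l}\Big)\nu^2\le4\cdot4^{-l}\nu^2,$$
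and $E_J$ is unbiased.

Take independent Bernoulli variables $\zeta_j$ with mean $3^{-j}$, and set
$$\mathsf D_l=E_l+\sum_{j=1}^{J-l}3^j\zeta_j\,(E_{l+j}-E'_{l+j-1}).$$
All calls here are independent, and those in the $j$th summand are made only if $\zeta_j=1$. The expectation telescopes to $\mathbb EE_J$. The variance is at most
$$4^{-l}\nu^2\Big(4+36\sum_{j\ge1}(3/4)^j\Big)=112\cdot4^{-l}\nu^2.$$
The expected duration is $O\big(r_l\Lambda^3\sum_{j\ge0}(2/3)^j\big)$. ∎

## B Upper Bounds

### B.1 Nested Anchors

Let $p_l=2^{-l}$. The coordinator keeps points $w_0,\dots,w_J$ and gradient estimates $g_0,\dots,g_J$. Initially all $w_l=0$, and all $g_l$ equal one evaluation of $\mathsf G(0)$.

To *insert* a new point $w^+$:

1. Independently draw a level $j\in\{0,\dots,J\}$ with $\Pr(j\ge l)=p_l$.
2. Compute $g^+=g_{j+1}+\mathsf D_j(w^+,w_{j+1})$ if $j<J$, and $g^+=\mathsf G(w^+)$ if $j=J$.
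3. Set $(w_l,g_l)=(w^+,g^+)$ for all $l\le j$.

Initialization and $N$ insertions have expected duration
$$O\big(r_0\Lambda^3(2^J+JN)\big).\tag{4}$$

Define $e_J=g_J-\nabla f(w_J)$ and, for $l<J$,
$$e_l=\big(g_l-\nabla f(w_l)\big)-\big(g_{l+1}-\nabla f(w_{l+1})\big).$$
Then $g_0-\nabla f(w_0)=\sum_le_l$.

Condition on the sequence of levels. Each $e_l$ is either zero or the error of the oracle call made when anchor $l$ was last set. Neither $w_l$ nor $w_{l+1}$ has changed since that call. So at every iteration,
$$\mathbb E\|e_l\|^2\le112\,p_l^2\,\mathbb E\nu(w_l,w_{l+1})^2\quad(l<J),\qquad\mathbb E\|e_J\|^2\le\sigma_J^2.\tag{5}$$

### B.2 Convex Objectives

Take $r_0=\lceil2\tau\rceil$ and $J=\lceil\log\sqrt n\rceil$. Each anchor also stores a point $z_l$, initially zero.

Let $\bar p=\sum_lp_l\in[1,2]$. Define $S_0=1/L$ and $S_{t+1}=S_t+b_t$, where
$$b_t=\min\Big\{\frac{p_JS_t}{2},\ \frac{\sqrt{S_t/L}}{80(J+1)},\ \frac{\epsilon nr_0}{4(J+1)^2\sigma^2}\Big\}.$$
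At iteration $t$, put
$$a=(J+1)b_t,\qquad\gamma_l=p_lS_{t+1}-b_t,\qquad A=\bar pS_{t+1}.$$
Then $\gamma_l\ge p_lS_{t+1}/2$ and $a+\sum_l\gamma_l=A$. Compute
$$\bar z=\frac1{\bar p}\sum_lp_lz_l,\qquad x=\frac{a\bar z+\sum_l\gamma_lw_l}{A},\qquad g=g_0+\mathsf D_0(x,w_0),$$
$$z^+=\bar z-\frac a{\bar p}\,g,\qquad w^+=\frac{az^++\sum_l\gamma_lw_l}{A}.$$
Insert $w^+$, and set $z_l=z^+$ at the refreshed levels. Stop at the first $N$ with $S_N\ge2(J+1)R_0^2/\epsilon$, and output $w_0$.

**One-step inequality.** Write $\delta=f-f^\star$ and
$$\Delta_l=f(w_l)-f(x)-\langle\nabla f(x),w_l-x\rangle,\qquad Z=\sum_lp_l\|z^+-z_l\|^2.$$
We have $w^+-x=\frac aA(z^+-\bar z)$ and $\|z^+-\bar z\|^2\le Z$. Smoothness and convexity at $x$ give
$$A\,\delta(w^+)\le\sum_l\gamma_l\big(\delta(w_l)-\Delta_l\big)+a\langle\nabla f(x),z^+-x^\star\rangle+\frac{La^2}{2A}Z.\tag{6}$$
Since $ag=\sum_lp_l(z_l-z^+)$,
$$a\langle g,z^+-x^\star\rangle=\frac12\sum_lp_l\big(\|z_l-x^\star\|^2-\|z^+-x^\star\|^2\big)-\frac Z2.\tag{7}$$

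Define the potential
$$\mathcal E_t=\sum_l\Big(S_t\,\delta(w_l)+\tfrac12\|z_l-x^\star\|^2\Big).$$
Anchor $l$ is replaced with probability $p_l$, and $\gamma_l+(1-p_l)S_{t+1}=S_t$. Also $La^2/A\le1/2$. Hence (6) and (7) give
$$\mathbb E[\mathcal E_{t+1}-\mathcal E_t]\le\mathbb E\Big[-\sum_l\gamma_l\Delta_l-\frac Z4-a\langle g-\nabla f(x),z^+-x^\star\rangle\Big].\tag{8}$$

**Error terms.** We have $g-\nabla f(x)=e_*+\sum_le_l$, where $e_*$ is the error of $\mathsf D_0(x,w_0)$.

The point $z_l$ was determined before the call that produced $e_l$, so $\mathbb E\langle e_l,z_l-x^\star\rangle=0$. By Young's inequality,
$$-a\,\mathbb E\langle e_l,z^+-x^\star\rangle\le\frac{p_l}8\mathbb E\|z^+-z_l\|^2+\frac{2a^2}{p_l}\mathbb E\|e_l\|^2.$$
The same holds for $e_*$, with $z_0$ and $p_0=1$. The distance terms sum to at most $\mathbb EZ/4$.

Assumption 2 gives $\nu(x,w_l)^2\le2L\Delta_l$. By the triangle inequality for $\nu$, it follows that $\nu(w_l,w_{l+1})^2\le4L(\Delta_l+\Delta_{l+1})$. Using (5),
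$$\mathbb E\|e_*\|^2+\sum_l\frac{\mathbb E\|e_l\|^2}{p_l}\le(224+3\cdot448)L\sum_lp_l\,\mathbb E\Delta_l+\frac{\sigma^2}{nr_0}.$$
The choice of $b_t$ ensures $3136La^2p_l\le\gamma_l$ and $2a^2\sigma^2/(nr_0)\le b_t\epsilon/2$. So (8) yields
$$\mathbb E\mathcal E_{t+1}\le\mathbb E\mathcal E_t+b_t\epsilon/2.$$
Since $\mathcal E_0\le(J+1)R_0^2$, the output satisfies $\mathbb E\delta(w_0)\le(J+1)R_0^2/S_N+\epsilon/2\le\epsilon$.

**Number of iterations.** Each iteration does one of three things. It multiplies $S_t$ by $1+p_J/2$, increases $\sqrt{LS_t}$ by $\Omega(1/J)$, or increases $S_t$ by the third term in $b_t$. Therefore
$$N=\tilde O\Big(\sqrt n+N_\epsilon+\frac{\sigma^2R_0^2}{nr_0\epsilon^2}\Big).$$
The extra call to $\mathsf D_0$ in each iteration does not change (4). Since $\sqrt n\le N_\epsilon$, the expected duration is as claimed in Theorem 1.

### B.3 Non-Convex Objectives

Take $r_0=\lceil2\tau+3\sigma/(n\sqrt\epsilon)\rceil$. Let $2^J$ be the least power of two that is at least $\max\{\sqrt n,\,4\sigma^2/(nr_0\epsilon)\}$. Then $2^J\le nr_0$ and $\sigma_J^2\le\epsilon/4$.

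At iteration $t$, write $x^t=w_0$ and insert $x^{t+1}=x^t-\eta g_0$, where $\eta=1/(100JL)$. Let
$$M=\sum_{t<N}\mathbb E\|x^{t+1}-x^t\|^2,\qquad u_l^t=\mathbb E\|x^t-w_l^t\|^2.$$
The level is independent of $x^{t+1}$ and $w_l^t$. So Young's inequality gives
$$u_l^{t+1}=(1-p_l)\,\mathbb E\|x^{t+1}-w_l^t\|^2\le\Big(1-\frac{p_l}2\Big)u_l^t+\frac2{p_l}\mathbb E\|x^{t+1}-x^t\|^2.$$
Hence $\sum_{t<N}u_l^t\le4M/p_l^2$, and $\sum_{t<N}\mathbb E\|w_l^t-w_{l+1}^t\|^2\le40M/p_l^2$.

Now use $\|\sum_le_l\|^2\le2\|e_J\|^2+2J\sum_{l<J}\|e_l\|^2$, together with (5) and Assumption 1:
$$\sum_{t<N}\mathbb E\|g_0^t-\nabla f(x^t)\|^2\le8960J^2L^2M+2N\sigma_J^2.$$
Smoothness of $f$ gives
$$f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^{t+1}-x^t\|^2+\frac\eta2\|g_0^t-\nabla f(x^t)\|^2.$$
Sum over $t$. The coefficient of $M$ is nonpositive because $8960\,\eta J^2L^2\le1/\eta-L$. Thus
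$$\frac1N\sum_{t<N}\mathbb E\|\nabla f(x^t)\|^2\le\frac{200JLf_0}{N}+2\sigma_J^2\le\epsilon$$
for $N=\lceil400JN_\epsilon\rceil$. Output a uniformly random iterate. By (4), the expected duration is $\tilde O(r_0N_\epsilon+\sigma^2/(n\epsilon))$, as claimed.

### B.4 Proof of Theorem 1 (Upper Bounds)

Run the appropriate method with accuracy $\epsilon/10$. Deliver its output to all devices by one further call at scale $r_J$.

Draw all levels and Bernoulli variables from the shared seed, so that every node knows the timetable in advance. Choose $T$ to be at least ten times the expected duration. Since $\Lambda$ is logarithmic in $nT$, this is possible with $T$ of the claimed order.

By Markov's inequality, the ideal output fails with probability at most $0.1$, and the duration exceeds $T$ with probability at most $0.1$. Lemma 3(ii) contributes a further $0.1$. The algorithm only forms linear combinations of received gradients, so it is zero-respecting. ∎

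## C Lower Bounds

### C.1 Sets That Are Hard to Revisit

A *walk* is a route that information can follow in time. In each round it may cross one D2D edge. At a meeting it may *jump* from a sampled device to another recipient of the reply. Under S2S⁺, the jump may instead land at any device sampled in a later meeting.

Jumps divide a walk into *legs*. A leg between two jumps is *inner*.

Let $j_0=\lceil\log(4n)\rceil$. Fix an admissible pair $(r,s)$ with $\omega=\min\{\rho(r,s),\theta(r,s)\}>0$. Put $r'=\lfloor r/(C_5\log n)\rfloor$.

**Lemma 5 (Blocking).** Suppose $r'\ge1$. There are sets $A_1,A_2$ at graph distance greater than $r'$, each with at least $\omega n/8$ devices, such that the following holds. In any fixed window of $r'$ rounds, with probability at least $1/2$, no walk has more than $2j_0+2$ legs that meet $A_1$.

*Proof.* **Construction.** Start with $A_1=U=\emptyset$. While $|U|<\omega n/4$, choose $v\notin U$ with $|B(v,r)|\le s$. There is an integer $0\le j\le\lceil\log n\rceil$ with
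$$|B(v,(j+1)r')\setminus U|\le2\,|B(v,jr')\setminus U|,$$
since otherwise some ball would have more than $n$ devices. Add $B(v,jr')\setminus U$ to $A_1$, and then add $B(v,(j+1)r')$ to $U$.

At the end, $|A_1|\ge|U|/2\ge\omega n/8$ and $|U|\le\omega n/4+s\le3n/4$. The set $U$ contains the $r'$-neighborhood of $A_1$. Put $A_2=\mathcal V\setminus U$.

For $u\in U$, the ball $B(u,r')$ lies in one of the chosen balls $B(v,r)$, so it has at most $s$ devices. Admissibility gives $s\le\theta n$, and hence $|U|\le2\theta n$. A leg meeting $A_1$ has both endpoints in $U$, and its ordered pair of endpoints has at most $|U|s$ possible values.

If $r'<H$, the window contains at most one meeting, and we are done. Otherwise it contains $m'\le4m/(C_5\log n)$ meetings.

**S2A.** An inner leg meeting $A_1$ ends at a sampled device of $U$. Such a leg exists with probability at most
$$m'K|U|/n\le2m'/m\le1/2.$$

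**S2S⁺, and S2S with $\varphi(r)=1$.** The endpoints of such a leg are sampled at two different meetings. This has probability at most
$$(m'K/n)^2|U|s\le2(m'/m)^2\le1/2.$$

**S2S with $\varphi=\varphi(r)<1$.** Here $mK^2<n$. Let $s_1$ be the least supercritical integer, or $\infty$ if there is none. Put $Y=\{i:|B(i,r)|\ge s_1\}$, so that $K|Y|/n=\varphi$.

Every integer $1\le k<s_1$ has $h(r,k)<n/(mK^2k)$. Summing over $k\le n$ gives
$$\sum_{i\notin Y}|B(i,r)|\le\frac{n^2(1+\ln n)}{mK^2}.$$
Call an inner leg *ordinary* if its endpoints are not both in $Y$. The number $N_o$ of possible endpoint pairs of ordinary legs is at most twice this sum. With $\beta=m'(K/n)^2$, we get $\beta N_o\le1/2$ for $C_5$ large.

Each jump joins two distinct devices, and successive jumps use different meetings. So a prescribed sequence of $j$ jumps is available, at some increasing sequence of meetings, with probability at most $\beta^j$. Consider two events.

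- Some walk has $j_0$ consecutive ordinary legs. This has probability at most
$$n^2\beta^{j_0+1}N_o^{j_0}\le m'K^22^{-j_0}\le1/4.$$
- Some walk jumps from a device of $Y$, follows $a\ge0$ ordinary legs, one leg meeting $A_1$, and $b\ge0$ ordinary legs, and then jumps to a device of $Y$. This is impossible if $Y=\emptyset$. Otherwise it has probability at most
$$\sum_{a,b\ge0}\beta^{a+b+2}N_o^{a+b}|Y|^2|U|s\le4\beta^2|Y|^2\cdot\frac{2n^2}{(\varphi Km)^2}=8(m'/m)^2\le1/4.$$

Suppose neither event occurs. Consider an inner leg meeting $A_1$ that has at least $j_0$ inner legs on each side. Since the first event fails, each side contains a leg that is not ordinary. The nearest two such legs produce the second event, a contradiction.

So only the first $j_0$ inner legs, the last $j_0$ inner legs and the two outer legs can meet $A_1$. ∎

### C.2 Hard Instances

Let $A_1,A_2$ be disjoint sets of $\alpha n\ge1$ devices each. We use functions $\chi_1,\dots,\chi_d$ on $\mathbb R^d$, called *links*. Devices of $A_1$ own the odd links and devices of $A_2$ own the even links. All other devices have $f_i=0$. Gradients are exact.

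**Convex.** Put $\chi_j(x)=(x_j-x_{j-1})^2$, with the constant $x_0=R_0/\sqrt d$. Let $f_i$ be $L/4$ times the sum of the links owned by $i$. These links use disjoint coordinates, so $f_i$ is convex and $L$-smooth.

The average is $f=\frac{\alpha L}4\sum_j\chi_j$, whose minimizer has norm $R_0$. If $x_d=0$, Cauchy–Schwarz gives $f(x)-f^\star\ge\alpha LR_0^2/(4d^2)$. This exceeds $\epsilon$ for $d=\lfloor N_\epsilon\sqrt{\alpha/5}\rfloor$.

**Non-Convex.** We use the function of Carmon et al. (2020), as stated in Arjevani et al. (2023, Lemma 2). Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}\,du$. The links are
$$\chi_1=-\Psi(1)\Phi(x_1),\qquad\chi_j=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j).$$
Their sum $\chi$ satisfies $\chi(0)-\inf\chi\le12d$, and $\|\nabla\chi(x)\|>1$ whenever $x_d=0$.

The functions $\Psi,\Phi$ and their first two derivatives are bounded. So the odd sum and the even sum are each $\ell$-smooth for an absolute constant $\ell$. Set
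$$f_i(x)=\frac{L\lambda^2}{\ell\sqrt{2\alpha}}\sum_{j\text{ owned by }i}\chi_j(x/\lambda),\qquad\lambda=\frac\ell L\sqrt{\frac{2\epsilon}{\alpha}}.$$
A fraction $2\alpha$ of the devices have $L/\sqrt{2\alpha}$-smooth objectives and the rest have zero, so Assumption 1 holds. If $x_d=0$, then $\|\nabla f(x)\|^2>\epsilon$. The initial gap is at most $12d\ell\epsilon\sqrt{2/\alpha}/L$. This is at most $f_0$ for a suitable $d=\Theta(\sqrt\alpha N_\epsilon)$.

**Common properties.** In both constructions, $d=\Theta(\sqrt\alpha N_\epsilon)$, and every $\epsilon$-solution has $x_d\ne0$. If $x$ is supported on the first $j$ coordinates, then $\nabla f_i(x)$ is supported on the first $j+1$. Its coordinate $j+1$ vanishes unless $i$ owns link $j+1$.

### C.3 Proof of Theorem 1 (Lower Bounds)

**Network term.** Let the *progress* be the largest index that has been nonzero in any computed gradient. It grows by at most one per round. Taking any two disjoint sets of size $\lfloor n/2\rfloor$ therefore gives $T_P=\Omega(N_\epsilon)$. This suffices if $\tau\le C_5\log n$.

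Otherwise, take an admissible pair with $\tau=r\sqrt\omega$. Then $r'\ge1$. Trim the larger set of Lemma 5 so that both have size $\alpha n$, with $\alpha\ge\max\{\omega/8,1/n\}$. Put $k=4j_0+6$.

Suppose the progress rises from $j$ to $j+k$ within $r'$ rounds. Trace coordinate $j+k$ back to the earliest gradient in which it is nonzero. That gradient was computed by an owner of link $j+k$, at a point with nonzero coordinate $j+k-1$. Repeat the argument among the gradients that could have reached this owner.

This produces a walk in the window that visits owners of links $j+1,\dots,j+k$ in order. No leg meets both $A_1$ and $A_2$, so the walk has at least $2j_0+3$ legs that meet $A_1$.

Future meetings are independent of the past. By Lemma 5, each successive block of $k$ coordinates therefore takes more than $r'$ rounds with conditional probability at least $1/2$.

The hypothesis on $N_\epsilon$ makes the number of blocks $\lfloor d/k\rfloor$ at least 40. By the Azuma–Hoeffding inequality, with probability at least $0.9$, a quarter of the blocks take more than $r'$ rounds. Hence
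$$T_P\ge\frac{r'}4\Big\lfloor\frac dk\Big\rfloor=\Omega\Big(\frac{\tau N_\epsilon}{\log^2n}\Big).$$

**Noise terms.** Give all devices the same loss. In $T$ rounds they see $nT$ samples in total.

Take $F(x,\xi)=\mu x^2/2-\xi x$ on $\mathbb R$, with $\xi\sim\mathcal N(\pm b,\sigma^2)$. In the convex case, let $\mu=4\epsilon/R_0^2\le L$ and $b=\mu R_0$. In the non-convex case, let $\mu=L$ and $b=2\sqrt\epsilon$.

An $\epsilon$-solution reveals the sign of the mean, so Pinsker's inequality gives $nT=\Omega(\sigma^2/b^2)$. This yields the terms $\sigma^2R_0^2/(n\epsilon^2)$ and $\sigma^2/(n\epsilon)$.

The remaining term matters only when $\sigma Lf_0\epsilon^{-3/2}$ exceeds a large constant times both $\sigma^2/\epsilon$ and $Lf_0/\epsilon$. In that range, Arjevani et al. (2023, Sections 3 and 5) construct a loss in our non-convex class with the following property. With probability at least $1/2$, a zero-respecting method needs $\Omega(\sigma Lf_0\epsilon^{-3/2})$ samples to reach an $\epsilon$-solution, even with several simultaneous queries per sample. Dividing by $n$ completes the proof. ∎

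## D Comparison of the Primitives

### D.1 Intermediate Lemma

**Lemma 6.** Let $r\ge H$ and $1\le s\le n/2$, and write $\rho=\rho(r,s)$.

(i) $\tau_{\rm S2A}\ge\frac H2\sqrt\rho$.

(ii) Suppose $Ks\le n$, and either $s\le r$ or all components have diameter at most $H$. With $m_*=\lfloor n/(Ks)\rfloor$,
$$\tau_{\rm S2A}^2\ge H^2\min\{m_*^2\rho,\ m_*/K\}.$$

*Proof.* For (i), use the admissible pair $(H-1,s)$ if $H\ge2$, and $\tau_{\rm S2A}\ge1$ if $H=1$.

For (ii), either hypothesis implies that every ball $B(i,r)$ with at most $s$ devices is a whole component. Hence $\rho(m_*H,s)\ge\rho$. Now use the admissible pair $(m_*H,s)$. ∎

### D.2 Proof of Theorem 2

On admissible pairs, $n/(\kappa^2s)\ge1/\kappa$. Decreasing $\kappa$ increases $\theta$ and enlarges the admissible set. This proves the ordering of the latencies.

Pairs with $m=0$ have the same value under all primitives. So let $(r,s)$ be an admissible pair with $m\ge1$ and value $v$. Then $r<2mH$.

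**Item 2.** Consider S2S⁺. Admissibility gives $m\le m_*$. Under either hypothesis of Lemma 6(ii),
$$v^2\le4H^2\min\Big\{m^2\rho,\frac n{K^2s}\Big\}\le8\tau_{\rm S2A}^2.\tag{9}$$

**Item 1.** By (9), we may assume $s>r\ge m$. Suppose that $R=v^2/\tau_{\rm S2A}^2$ exceeds 1.

Lemma 6(i) gives $R\le16m^2$. The pair is also admissible for S2A, so $\tau_{\rm S2A}^2\ge r^2\min\{\rho,1/\kappa\}$. Since $R>1$, this minimum is $1/\kappa$. Therefore
$$R\le\kappa\min\{1,\theta\}\le\min\Big\{Km,\frac n{Km^2}\Big\}.$$
Multiplying the three bounds with weights $1,2,2$ gives
$$R^5\le16m^2\,(Km)^2\Big(\frac n{Km^2}\Big)^2=16n^2.$$
Thus $v=O(n^{1/5})\,\tau_{\rm S2A}$.

For tightness, let $H=1$ and $K=\lceil n^{1/5}\rceil$. Attach paths to a central device, each with between $2K$ and $4K$ devices. The diameter is at most $8K$, so only scales $r<8K$ have nonzero value. Hence $\tau_{\rm S2A}^2\le\max_{r<8K}r^2/(Kr)\le8$.

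For S2S⁺, take $r=K$ and $s=2K+1$. Then $\kappa=K^2$, and the pair is admissible for large $n$. Every device at depth greater than $K$ has $|B(i,r)|\le s$, so $\rho\ge1/3$. Also $\theta=n/(K^4(2K+1))=\Omega(1)$. Hence $\tau_{\rm S2S^+}=\Omega(K)$.

**Item 3.** Consider S2S. If $\varphi(r)=1$, then $v\le\tau_{\rm S2S^+}$.

Otherwise $mK^2<n$. Put $s'=2n/(mK^2)$, so that $1\le s'\le n/2$ and $Ks'\le n$. We have $\rho(r,s')\ge1/2$. Indeed, if not, $\lceil s'\rceil$ would be supercritical with $Kh\ge1$, giving $\varphi(r)=1$. There are two cases.

- If $s'>r$, then $m^2\le2n/K^2$. Lemma 6(i) gives $v\le2mH=O(\sqrt n/K)\,\tau_{\rm S2A}$.
- If $s'\le r$, then Lemma 6(ii), with $m_*=\lfloor mK/2\rfloor$, gives $\tau_{\rm S2A}^2\ge H^2m/4$. So $v^2\le16m\,\tau_{\rm S2A}^2\le16(n/K^2)\,\tau_{\rm S2A}^2$.

This proves the first claim.

If no component has more than $n/2$ devices, Lemma 6(i) with $s=n/2$ gives $\tau_{\rm S2A}\ge H/2$. The first inequality in (9) holds on every graph and gives $\tau_{\rm S2S^+}\le H+2H\sqrt n/K$. The second claim follows. It is tight by the first row of Table 1 with $C=n$. ∎

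### D.3 Derivation of Table 1

In each example, all balls of radius $r$ have the same size $V(r)\le n/2$. The best choice of $s$ is then $V(r)$. Also $\varphi(r)=1$ if $mK^2V(r)\ge n$, and $\varphi(r)=0$ otherwise.

Writing $V=V(mH)$, Definition 1 gives
$$\frac{\tau_{\rm S2A}}H\asymp1+\max_{m:\,KmV\le n}\sqrt{\frac mK},$$
$$\frac{\tau_{\rm S2S^+}}H\asymp1+\max_{m:\,KmV\le n}\min\Big\{m,\sqrt{\frac n{K^2V}}\Big\},$$
$$\frac{\tau_{\rm S2S}}H\asymp\frac{\tau_{\rm S2S^+}}H+\max\{m:mK^2V<n\},$$
where empty maxima are zero. Substitute $V=n/C$ for complete graphs, $V\asymp\min\{(mH)^2,n\}$ for two tori, and $V\asymp\min\{mH,n\}$ for two rings. This gives the table. ∎
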